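\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BV}{\mathrm{BV}^{(2)}}
\newcommand{\RJ}{\operatorname{Rank}_{\mathrm J}}
\newcommand{\RB}{\operatorname{Rank}_{\mathrm{BN}}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\id}{\mathrm{id}}
\def\M#1{{\mathbf{#1}}}

\title{Very Deep Networks with Trainable or ReLU Activations Penalize the Jacobian Rank, Not the Bottleneck Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, to within one unit, what regularization penalizes in a very deep neural network. We treat both ReLU networks with weight decay and networks whose activations are learned under a second-order total-variation penalty. For ReLU networks, the limiting cost per layer of a piecewise-linear map was known to lie between its Jacobian rank $r$ and its bottleneck rank, which can be as large as $2r+1$. It was conjectured to equal the latter. We prove that, in both models, it always lies between $r$ and $r+1$. This disproves the conjecture by the largest possible margin. We then compute the cost exactly for the autoencoding of every closed piecewise-linear manifold and of every graph. It need not be an integer: the margin map of a three-class classifier costs $3\cdot 2^{-2/3}$ per layer. In these cases, we also identify the singular values of the layers of optimal networks.
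\end{abstract}

\section{Introduction}

A supervised-learning scheme is largely characterized by the function that it prefers among those that fit the data. In kernel methods, this preference is explicit. One solves
\begin{equation}\label{Eq:Learning}
\min_{f}\Big(\sum_{m}\mathrm E\big(y_m,f(x_m)\big)+\mathcal R(f)\Big),
\end{equation}
where $\mathrm E$ is a loss and $\mathcal R$ is a squared Hilbert norm \cite{Wahba}.

A neural network is regularized through its parameters instead, most often by weight decay \cite{Krogh}. Its training still has the form \eqref{Eq:Learning} if $\mathcal R$ is taken to be the \emph{representation cost} $\mathcal R_L(f)$, which is the least penalty among the $L$-layer networks that compute $f$. For ReLU networks with one hidden layer, this cost is a second-order total variation \cite{Savarese,Ongie}. For linear networks, it is a power of a Schatten quasi-norm, and $\mathcal R_L/L$ tends to the rank as $L\to\infty$ \cite{Dai}.

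Total variation has also been used to learn the activations themselves, which leads to deep-spline networks \cite{Unser}; see also \cite{Parhi}. Aziznejad \emph{et al.} \cite{Aziznejad} combine weight decay with a $\BV$ norm on the activations, so as to control an upper bound on the Lipschitz constant. They point out that the actual Lipschitz constant need not be minimized. Later work has mostly studied hard layer-wise constraints \cite{Neumayer}, for which universality is now known \cite{Goujon,Murari}. It does not say which property of the input-output map the penalty of \cite{Aziznejad} measures.

The closest result is due to Jacot \cite{Jacot1}. For ReLU networks and a continuous piecewise-linear (CPWL) map $f$, he proved that
\begin{equation}\label{Eq:Jacot}
\RJ(f)-o(1)\le \frac{\mathcal R_L(f)}{L}\le \RB(f)+o(1).
\end{equation}
The Jacobian rank $\RJ(f)$ is the largest rank of a linear piece of $f$. The bottleneck rank $\RB(f)$ is the least dimension of a Euclidean space through which $f$ factors. Jacot conjectured that the limit is always the bottleneck rank. This is the picture behind the theory of bottleneck structure in learned features \cite{Jacot2}: an optimal network encodes its input in as few coordinates as possible, copies them through most of its layers, and decodes. To our knowledge, \eqref{Eq:Jacot} is the best general estimate so far. Its two sides can differ by a factor of more than two.

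In this paper, we show that the relevant quantity is the Jacobian rank. Our results hold both for weight decay and for the penalty of \cite{Aziznejad}. They add the following to \eqref{Eq:Jacot}:
\begin{itemize}
\item The upper bound can be replaced by $\RJ(f)+1$ for \emph{every} CPWL map (Theorem \ref{Thm:Main}). In particular, the conjecture is false.
\item We compute the limit exactly for the autoencoding of closed manifolds and of graphs (Theorem \ref{Thm:Exact}). The additive unit cannot be reduced, and infinitely many non-integer values occur.
\item In those cases, we identify the singular values of almost all layers of an optimal network (Theorem \ref{Thm:Spectrum}).
\end{itemize}

Section \ref{Sec:Prelim} fixes the notation. Section \ref{Sec:Main} contains the main theorem and Section \ref{Sec:Exact} the exact values. Examples are given in Section \ref{Sec:Examples}, and the proofs in the Appendix.

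\section{Preliminaries}\label{Sec:Prelim}

A \emph{polyhedron} is a finite union of simplices in a Euclidean space. A map on a polyhedron is CPWL if it is affine on each simplex of some triangulation. Such maps are Lipschitz-continuous for the Euclidean norm $|\cdot|$. We write $y_+=\max(y,0)$. The singular values of a matrix $\M A$ are $s_1(\M A)\ge s_2(\M A)\ge\cdots$, completed with zeros.

Throughout, $\Omega\subset\R^d$ is a polyhedron (for instance, a cube) and $f:\Omega\to\R^{d'}$ is CPWL and nonconstant. We set
\begin{equation}
r=\RJ(f)=\dim f(\Omega).
\end{equation}
The bottleneck rank is the least $n$ such that $f=h\circ g$ for CPWL maps $g:\Omega\to\R^n$ and $h:g(\Omega)\to\R^{d'}$. Since an $r$-dimensional polyhedron embeds in $\R^{2r+1}$, we have that $r\le\RB(f)\le 2r+1$.

We consider two models, both with unrestricted widths. Each one comes with an exponent $p$.

A \emph{ReLU network} has the layers $x\mapsto\ReLU(\M W_lx+b_l)$ for $l<L$ and the last layer $x\mapsto \M W_Lx+b_L$. Its cost is
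\begin{equation}
\sum_{l=1}^L\big(\|\M W_l\|_F^2+|b_l|^2\big),
\end{equation}
and its exponent is $p=2$.

A \emph{deep-spline network} has the layers $x\mapsto\boldsymbol\sigma_l(\M W_lx)$, where $\boldsymbol\sigma_l$ applies a trainable activation $\sigma_{n,l}$ to the $n$th coordinate. As in \cite{Aziznejad}, an activation is measured by
\begin{equation}
\|\sigma\|_{\BV}=\|\mathrm D^2\sigma\|_{\mathcal M}+|\sigma(0)|+|\sigma(1)|,
\end{equation}
where $\|\cdot\|_{\mathcal M}$ is the total variation of a measure. If this norm is finite, then it bounds the Lipschitz constant of $\sigma$, and $\sigma$ has one-sided derivatives everywhere \cite[Propositions 1 and 2]{Aziznejad}. For fixed $\mu,\lambda>0$, the cost is
\begin{equation}\label{Eq:SplineCost}
\frac1\kappa\sum_{l=1}^L\Big(\mu\|\M W_l\|_F^2+\lambda\sum_n\|\sigma_{n,l}\|_{\BV}\Big),
\end{equation}
and the exponent is $p=2/3$. This is the penalty of \cite{Aziznejad} divided by $\kappa=3(\mu\lambda^2/4)^{1/3}$, so that copying one coordinate through one layer costs one unit.

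In either model, $\mathcal R_L(f)$ is the infimum of the cost over the $L$-layer networks that agree with $f$ on $\Omega$. We let
\begin{equation}
\underline\rho(f)=\liminf_{L\to\infty}\frac{\mathcal R_L(f)}{L},\quad
\overline\rho(f)=\limsup_{L\to\infty}\frac{\mathcal R_L(f)}{L},
\end{equation}
and we write $\rho(f)$ when the two coincide. \emph{Every statement below holds in both models.} Proposition \ref{Prop:Normal}, which is proved in Appendix \ref{App:Normal}, allows us to treat them together.

\begin{proposition}\label{Prop:Normal}
Every network can be written as
\begin{equation}\label{Eq:Normal}
g_L\circ\M A_L\circ\cdots\circ g_1\circ\M A_1,
\end{equation}
where each $g_l$ acts coordinate-wise by $1$-Lipschitz functions that have one-sided derivatives, and where the cost of the network is at least $\sum_l\sum_i s_i(\M A_l)^p$. Conversely, a diagonal matrix with entries $s_i>0$ can be applied to nonnegative vectors by one layer of cost $\sum_i s_i^p$.
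\end{proposition}

We call $\M A_l$ the \emph{effective weights}. They equal $\M W_l$ in a ReLU network. In a deep-spline network, the $n$th row of $\M W_l$ is multiplied by $\|\sigma_{n,l}\|_{\BV}$.

\section{Representation Cost at Large Depth}\label{Sec:Main}

Our main result locates the limiting cost in an interval of length one.

\begin{theorem}\label{Thm:Main}
Every CPWL map $f$ satisfies
\begin{equation}
\RJ(f)\le\underline\rho(f)\le\overline\rho(f)\le\RJ(f)+1.
\end{equation}
\end{theorem}

For ReLU networks, the first inequality is that of \cite{Jacot1}. We recover it for both models in Theorem \ref{Thm:Lower}. The last inequality is the new one.

Every weight matrix of a network that computes $f$ has rank at least $\RB(f)$. Hence, the savings cannot come from dropping directions. They come from attenuating them, in such a way that each input depends on the attenuated directions during only a small fraction of the depth. We now formalize this.

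Let $X$ be a polyhedron. We consider maps $u:X\to\R^n$ that depend on a small parameter $\tau>0$. We call $u$ \emph{tame} if its values are bounded and if $X$ is the union of a bounded number of simplices on which $u$ is affine, with bounds that do not depend on $\tau$. We write $u'\preceq u$ if
\begin{equation}
|u'(y)-u'(z)|\le C\,|u(y)-u(z)|,\quad\forall y,z\in X,
\end{equation}
for all small $\tau$ and some $C$ that does not depend on $\tau$.

\begin{definition}
Let $\M D=\operatorname{diag}(\M I_{n_1},\tau\M I_{n_2})$. A \emph{relay} on $X$ of type $(n_1,n_2)$, length $K$, and loss $c\ge0$ is a sequence of tame maps $u_1,\ldots,u_K:X\to\R^{n_1+n_2}$ such that
\begin{equation}\label{Eq:Relay}
u_1\preceq\id,\qquad u_{k+1}\preceq\M Du_k,\qquad \tau^c\,\id\preceq\M Du_K.
\end{equation}
\end{definition}

A relay sends $X$ through $K$ successive channels, each of which attenuates $n_2$ coordinates by $\tau$. It may recode between channels, but only with bounded gain. If nothing is recoded, then the loss is $c=K$. Proposition \ref{Prop:Relay} turns a smaller loss into a cheaper network.

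\begin{proposition}\label{Prop:Relay}
Let $f=h\circ g$, where $g:\Omega\to X$ and $h:X\to\R^{d'}$ are CPWL. If $X$ has a relay of type $(n_1,n_2)$, length $K$, and loss $c$, then
\begin{equation}\label{Eq:RelayCost}
\overline\rho(f)\le\xi^{-c/K}(n_1+n_2\xi),\quad\forall\xi\in(0,1).
\end{equation}
\end{proposition}

The proof is in Appendix \ref{App:Relay}. We apply it to
\begin{equation}\label{Eq:Join}
J_{r,N}=\big\{(t_0e_{v_0},\ldots,t_re_{v_r})\big\}\subset(\R^N)^{r+1}.
\end{equation}
Here, $e_1,\ldots,e_N$ is the canonical basis, the labels $v_i$ range over $\{1,\ldots,N\}$, and the weights $t_i\ge0$ have sum one.

\begin{proposition}\label{Prop:Join}
For every $K\ge1$, the polyhedron $J_{r,N}$ has a relay of type $(r+1,(r+1)N)$, length $K$, and loss $r(r+1)/2$.
\end{proposition}

The point is that the loss does not depend on the length. Among the unattenuated coordinates, $r$ carry the weights $t_i$. The last one carries all the labels, as the digits of a single number. By continuity, the $i$th digit must fade out as $t_i\to0$, so that digits inevitably collide at some inputs. There, we fall back on an attenuated copy. We change the code at each stage so that, at any given input, no pair of digits collides twice. The details are in Appendix \ref{App:Join}.

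Every polyhedron of dimension $r$ embeds in some $J_{r,N}$. Theorem \ref{Thm:Main} then follows from \eqref{Eq:RelayCost}, as we show in Appendix \ref{App:Main}.

\section{Exact Costs and Optimal Networks}\label{Sec:Exact}

In this section, we identify two geometric features that raise the cost above the Jacobian rank: cycles and branching. For an integer $q\ge3$, let
\begin{equation}\label{Eq:w}
\xi_q=\frac{q-1}{q+1},\qquad w_+=\xi_q^{-\frac{q-1}{2q}},\qquad w_-=\xi_q^{\frac{q+1}{2q}},
\end{equation}
and
\begin{equation}\label{Eq:gamma}
\gamma_q=w_++w_-=\frac{2q}{q+1}\Big(\frac{q+1}{q-1}\Big)^{\frac{q-1}{2q}}.
\end{equation}
Then, $w_\pm=\gamma_q(q\pm1)/(2q)$ and $w_-<1<w_+$. The number $\gamma_q$ is the exponential of the entropy of $(\frac{q+1}{2q},\frac{q-1}{2q})$. It increases from $\gamma_3=3\cdot2^{-2/3}$ towards $2$.

\begin{theorem}\label{Thm:Lower}
Let $Y\subseteq\Omega$ be a triangulated polyhedron of dimension $r$ on which $f$ is injective. Then, there is a constant $C$ such that the following bounds hold for all $L$.
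\begin{enumerate}[label=(\roman*)]
\item In all cases, $\mathcal R_L(f)\ge rL-C$.
\item If the homology group $H_r(Y;\mathbb Z_2)$ is nonzero, then $\mathcal R_L(f)\ge(r+1)L-C$.
\item If $q\ge3$ of the $r$-simplices of $Y$ share an $(r-1)$-face, then $\mathcal R_L(f)\ge(r-1+\gamma_q)L-C$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{App:Lower}. The first two bounds come from tracking a volume through the layers. The third one tracks the quantity described in Lemma \ref{Lem:Rays}, which we construct in Appendix \ref{App:Rays}. By a \emph{$q$-star}, we mean a tuple $v=(v_1,\ldots,v_q)$ of nonzero vectors of a Euclidean space, none of which is a positive multiple of another.

\begin{lemma}\label{Lem:Rays}
For every $q\ge3$, there is a real-valued function $\Psi$ of $q$-stars with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $|\alpha v_i'-\beta v_j'|\le|\alpha v_i-\beta v_j|$ for all $i,j$ and all $\alpha,\beta\ge0$, then $\Psi(v')\le\Psi(v)$.
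\item If $v$ and $\M Av$ are $q$-stars, then
\begin{equation*}
e^{\Psi(\M Av)}\le s_1(\M A)^{q+1}s_2(\M A)^{q-1}e^{\Psi(v)}.
\end{equation*}
\end{enumerate}
\end{lemma}

The exponents in (b) are matched by the relays of Proposition \ref{Prop:Tree}, which are built in Appendix \ref{App:Tree}.

\begin{proposition}\label{Prop:Tree}
A tree whose vertices have degree at most $q$ has a sequence of relays of type $(1,1)$ for which $c/K\to(q-1)/(2q)$.
\end{proposition}

We now specialize to autoencoders. A \emph{retraction} onto a polyhedron $X\subseteq\Omega$ is a CPWL map $f:\Omega\to X$ that fixes every point of $X$. The identity map of $\Omega=X$ is an example.

\begin{theorem}\label{Thm:Exact}
Let $f$ be a retraction onto a polyhedron $X$ of dimension $r$.
\begin{enumerate}[label=(\roman*)]
\item If $H_r(X;\mathbb Z_2)\neq0$, in particular if $X$ is a closed manifold, then $\rho(f)=r+1$.
\item If $X=T\times[0,1]^{r-1}$, where $T$ is a forest of maximal degree $q\ge3$, then $\rho(f)=r-1+\gamma_q$.
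\end{enumerate}
In particular, if $X$ is a graph of maximal degree $q$, then
\begin{equation}\label{Eq:Graphs}
\rho(f)=\begin{cases}1,& X\text{ is a forest and }q\le2\\ \gamma_q,& X\text{ is a forest and }q\ge3\\ 2,& X\text{ contains a cycle.}\end{cases}
\end{equation}
\end{theorem}

The two models have different exponents, yet they yield the same values. The exponent only shows in the layers of the optimal networks, which we describe in Theorem \ref{Thm:Spectrum}. Theorems \ref{Thm:Exact} and \ref{Thm:Spectrum} are proved in Appendix \ref{App:Exact}.

\begin{theorem}\label{Thm:Spectrum}
Let $w\in\R^{r+1}$ be $(1,\ldots,1)$ in Case (i) of Theorem \ref{Thm:Exact} and $(w_+,1,\ldots,1,w_-)$ in Case (ii). Consider $L$-layer networks that compute $f$ at the cost $\mathcal R_L(f)+o(L)$. Then, their effective weights satisfy
\begin{equation*}
\sum_{l=1}^L\Big(\sum_{i\le r+1}\Big|\log\frac{s_i(\M A_l)^p}{w_i}\Big|+\sum_{i>r+1}s_i(\M A_l)^p\Big)=o(L).
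\end{equation*}
\end{theorem}

\section{Illustrations}\label{Sec:Examples}

\subsection{Margin Maps}
Given the scores $x\in[0,1]^q$ of $q$ classes, let
\begin{equation}
m_q(x)_i=\big(x_i-\max_{j\ne i}x_j\big)_+,\quad i=1,\ldots,q.
\end{equation}
This map reports the winning class together with its margin. It retracts the cube onto the union of the segments $[0,e_i]$, which is a tree of maximal degree $q$. For $q\ge3$, Theorem \ref{Thm:Exact} gives $\rho(m_q)=\gamma_q$.

Now, let $m_q^r$ be the map on $[0,1]^{qr}$ that applies $m_q$ to $r$ separate groups of scores.

\begin{proposition}\label{Prop:Margin}
For $q\ge3$, we have that $\RB(m_q^r)=2r$, whereas
\begin{equation}
r-1+\gamma_q\le\underline\rho(m_q^r)\le\overline\rho(m_q^r)\le r+1.
\end{equation}
\end{proposition}

The proof is in Appendix \ref{App:Margin}. Thus, the conjecture fails even on a cube, by a factor that tends to two. Moreover, the cost is far from additive. One classifier costs almost two units, but $r$ independent ones cost at most $r+1$ when they share a network.

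\subsection{Polyhedra That Are Hard to Embed}
The bottleneck rank of the identity on $X$ is the least dimension in which $X$ has a CPWL embedding. For the $r$-skeleton of the $(2r+2)$-simplex, it equals $2r+1$ by the van Kampen--Flores theorem \cite{Matousek}. This skeleton has nonzero top homology, so that its cost is exactly $r+1$. Further values are collected in Table \ref{Table:Values}.

\begin{table}[t]
\renewcommand{\arraystretch}{1.3}
\caption{Ranks and limiting cost per layer (decimals are rounded).}
\label{Table:Values}
\centering
\begin{tabular}{r|ccc}
\hline\hline
Target & $\RJ$ & $\RB$ & $\rho$\\
\hline
$m_3$ & 1 & 2 & 1.8899\\
$m_4$ & 1 & 2 & 1.9378\\
$m_{10}$ & 1 & 2 & 1.9900\\
Identity on a circle & 1 & 2 & 2\\
Identity on a nonplanar graph & 1 & 3 & 2\\
Identity on a Klein bottle & 2 & 4 & 3\\
Identity on the above $r$-skeleton & $r$ & $2r+1$ & $r+1$\\
\hline\hline
\end{tabular}
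\end{table}

\subsection{Effect on the Lipschitz Bound}
The product $\prod_l s_1(\M A_l)$ bounds the Lipschitz constant of a network, and it is no larger than the Euclidean bound of \cite[Proposition 3]{Aziznejad}. It stays bounded in $L$ if one computes $m_3$ in a few layers and then copies the result. The networks that minimize \eqref{Eq:SplineCost} behave differently. By Theorem \ref{Thm:Spectrum}, most of their layers have singular values close to $(\sqrt2,\frac12,0,\ldots)$, and
\begin{equation}
\prod_{l=1}^L s_1(\M A_l)=2^{L/2+o(L)}.
\end{equation}
At large depth, the penalty therefore selects networks for which even this sharper bound is exponentially loose.

\section{Conclusion}
We have shown that, per layer and at large depth, both weight decay and the deep-spline penalty measure the Jacobian rank of a CPWL map up to one unit. The excess depends on cycles and on branching, and we have computed it for closed manifolds and for graphs. Two questions remain open. We have no formula for the excess of a general map, nor a proof that the limit always exists. Our upper bounds are also asymptotic, and we have not determined the depth from which relays outperform plain copying.

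\appendix

\subsection{Proof of Proposition \ref{Prop:Normal}}\label{App:Normal}
\begin{proof}
In a ReLU network, we take $\M A_l=\M W_l$ and put the biases in $g_l$. The converse holds because $\ReLU$ fixes nonnegative vectors.

In a deep-spline network, consider a neuron with weight vector $y$ and activation $\sigma$ of norm $a$. We give it the effective row $ay$ and the $1$-Lipschitz activation $\sigma(\cdot/a)$, or the zero activation if $a=0$. The inequality of arithmetic and geometric means yields that
\begin{equation}\label{Eq:AMGM}
\mu|y|^2+\frac{\lambda a}2+\frac{\lambda a}2\ge\kappa\,|ay|^{2/3}.
\end{equation}
The squared row norms of $\M A_l$ form the diagonal of $\M A_l\M A_l^T$, which is majorized by the eigenvalues. Since $t\mapsto t^{1/3}$ is concave, the sum of $|ay|^{2/3}$ over a layer is at least $\sum_is_i(\M A_l)^{2/3}$.

Conversely, the activation $t\mapsto at$ has norm $a>0$. For a prescribed gain $a|y|$, equality holds in \eqref{Eq:AMGM} if we choose $2\mu|y|^2=\lambda a$.
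\end{proof}

\subsection{Proof of Proposition \ref{Prop:Relay}}\label{App:Relay}
We call \emph{block} a composition of layers $x\mapsto\ReLU(\M Wx+b)$. A block whose depth, width, weights, and biases are bounded has a bounded cost in both models, because $\|\ReLU(\cdot+b)\|_{\BV}\le2+2|b|$. Lemma \ref{Lem:Block} combines McShane's extension formula \cite{McShane} with the usual computation of maxima by ReLUs \cite{Arora}.

\begin{lemma}\label{Lem:Block}
Let $u$ and $u'$ be tame, with $u'\preceq u$ and $u'\ge0$. Then, there is a block $B$ with $B\circ u=u'$ whose depth, width, weights, and biases are bounded independently of $\tau$.
\end{lemma}
\begin{proof}
By intersecting simplices, we write $X$ as the union of a bounded number of polytopes $\Sigma$, each with a bounded number of vertices, on which both maps are affine. Let $\varphi$ be a coordinate of $u'$ and let $C>0$ be the constant in $u'\preceq u$. We set
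\begin{equation}
G_\Sigma(x)=\min_{y\in\Sigma}\big(\varphi(y)+C\|x-u(y)\|_1\big).
\end{equation}
Since $\varphi(z)\le\varphi(y)+C\|u(z)-u(y)\|_1$ for all $y,z\in X$, we have that $\min_\Sigma G_\Sigma(u(z))=\varphi(z)$.

The epigraph of $G_\Sigma$ is the sum of the cone $\{(x,s):s\ge C\|x\|_1\}$ and of the convex hull of the points $(u(y),\varphi(y))$, where $y$ is a vertex of $\Sigma$. It thus has a bounded number of facets, each of which contains one of these points. Hence, $G_\Sigma$ is the maximum of a bounded number of affine functions. Their slopes are bounded because $G_\Sigma$ is $C$-Lipschitz for $\|\cdot\|_1$. Their intercepts are then bounded too.

A block can carry a real number $y$ as the pair $(y_+,(-y)_+)$. It can compute maxima and minima through $\max(y,z)=(y-z)_++z$. We do so for all coordinates of $u'$ in parallel. The last ReLU has no effect since $u'\ge0$.
\end{proof}

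\begin{proof}[Proof of Proposition \ref{Prop:Relay}]
Fixed translations do not affect \eqref{Eq:Relay}, so we assume that $X$ and the values of all $u_k$ are nonnegative. Let $n$ be a large integer and $\tau=\xi^{n/p}$. Lemma \ref{Lem:Block} provides blocks $B_0,\ldots,B_K$ such that, on $X$,
\begin{equation*}
B_0=u_1,\qquad B_k\circ\M Du_k=u_{k+1},\qquad B_K\circ\M Du_K=\tau^c\,\id.
\end{equation*}
Let $\omega_k=\tau^{c(1-k/K)}\le1$. If we multiply all biases of $B_k$ by $\omega_k$, we obtain a block that maps $\omega_kx$ to $\omega_kB_k(x)$. The total cost of these $K+1$ rescaled blocks is at most a constant $C$ that does not depend on $n$.

Between any two consecutive blocks, we insert $n$ diagonal layers, each with the matrix
\begin{equation}
\xi^{-c/(pK)}\operatorname{diag}\big(\M I_{n_1},\xi^{1/p}\M I_{n_2}\big).
\end{equation}
By Proposition \ref{Prop:Normal}, each one costs $\Gamma=\xi^{-c/K}(n_1+n_2\xi)$. Their product is $\tau^{-c/K}\M D$, which maps $\omega_{k-1}u_k$ to $\omega_k\M Du_k$. Since $\omega_0=\tau^c$ and $\omega_K=1$, the resulting network fixes every point of $\tau^cX$. Its depth is at least $Kn$ and its cost is at most $Kn\Gamma+C$.

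We now fix $n$. By Lemma \ref{Lem:Block}, applied to maps that do not vary, one block computes $\tau^cg$ on $\Omega$. Another one computes $h(\tau^{-c}\,\cdot)+b$ on $\tau^cX$, where the constant $b$ makes the values nonnegative. A last affine layer subtracts $b$. Between these two blocks, we repeat the above network as often as the depth $L$ allows. The bounded number of remaining layers are identity layers. This shows that $\overline\rho(f)\le\Gamma+C/(Kn)$, and we let $n\to\infty$.
\end{proof}

\subsection{Proof of Proposition \ref{Prop:Join}}\label{App:Join}
\begin{proof}
We denote by $(t,v)$ the point in \eqref{Eq:Join}. Constants may depend on $r$, $N$, and $K$, but not on $\tau\in(0,1)$.

\textbf{Construction.} Let $Q=2rN$. We define a decreasing sequence by $\Lambda_K=2Q$ and $\Lambda_k=4Q^2\Lambda_{k+1}^r$, and we set
\begin{equation}
\alpha_k=\Lambda_k/Q,\qquad\beta_k=Q\Lambda_k^r.
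\end{equation}
Then,
\begin{equation}\label{Eq:Slabs}
\alpha_k/2\ge1\quad\text{and}\quad\alpha_k/2\ge2\beta_{k'},\quad\forall k'>k.
\end{equation}
For $a\in[0,\infty)^{r+1}$, let
\begin{equation*}
\theta_k(a)=\Lambda_k^r\max_{i<j}\big(\min(2a_i-\alpha_ka_j,\;2\beta_ka_j-a_i)\big)_+.
\end{equation*}
We use two properties of this function.
\begin{enumerate}[label=(P\arabic*)]
\item If $i<j$ and $\alpha_ka_j\le a_i\le\beta_ka_j$, then $\theta_k(a)\ge\Lambda_k^ra_i$.
\item If $\theta_k(a)>0$, then some pair $i<j$ satisfies $a_j>0$ and $\alpha_k/2<a_i/a_j<2\beta_k$.
\end{enumerate}
We define amplitudes $a^k=a^k(t)$ by $a^1=t$ and
\begin{equation}\label{Eq:Update}
a_i^{k+1}=\max\big(\tau a_i^k,\;a_i^k-\theta_k(a^k)\big),\quad k=1,\ldots,K.
\end{equation}
Clearly, $\tau a_i^k\le a_i^{k+1}\le a_i^k$. Finally, we set
\begin{align}
h_k(t,v)&=\sum_{i=0}^r(\Lambda_k)^i\,a_i^k\,v_i,\\
u_k(t,v)&=\big(t_1,\ldots,t_r,\,h_k;\;a_0^ke_{v_0},\ldots,a_r^ke_{v_r}\big).
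\end{align}
The matrix $\M D$ attenuates the coordinates after the semicolon.

If $t_i=0$, then $a_i^k=0$ and $u_k$ does not depend on $v_i$. Hence, $u_k$ is well defined on $J_{r,N}$. For fixed $v$, it is obtained from $t$ by a fixed number of maxima, minima, and linear operations with bounded coefficients. It is therefore tame, and it is Lipschitz in $t$ uniformly in $\tau$. Moreover, $u_1$ is the restriction of a linear map, so that $u_1\preceq\id$.

\textbf{Total Attenuation.} We claim that
\begin{equation}\label{Eq:Loss}
a_i^{K+1}\ge\tau^ct_i,\qquad c=r(r+1)/2.
\end{equation}
Fix $t$. Step \eqref{Eq:Update} multiplies a positive amplitude $y$ by $\max(\tau,1-\theta_k(a^k)/y)$, which is nondecreasing in $y$. Hence, a ratio $a_i^k/a_j^k$ that exceeds one never decreases afterwards. By \eqref{Eq:Slabs}, a pair that satisfies the conclusion of (P2) at step $k$ cannot do so at any later step. There are $c$ pairs, so that $\theta_k(a^k)>0$ for at most $c$ values of $k$. All other steps leave the amplitudes unchanged, which proves \eqref{Eq:Loss}.

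\textbf{Recovery of the Labels.} Fix $t$ and $v\ne v'$, and let $S=\{i:v_i\ne v_i'\}$. We claim that
\begin{equation}\label{Eq:Decode}
\max_{i\in S}a_i^{k+1}\le2\,|\M Du_k(t,v)-\M Du_k(t,v')|.
\end{equation}
Let $b_i=(\Lambda_k)^ia_i^k$ and let $i^*$ maximize $b_i$ over $S$. Note that $b_{i^*}\ge\max_{i\in S}a_i^k$.

Suppose first that $b_j\le b_{i^*}/Q$ for all other $j\in S$. Then,
\begin{equation*}
|h_k(t,v)-h_k(t,v')|\ge b_{i^*}-\frac{rN}{Q}\,b_{i^*}=\frac{b_{i^*}}2,
\end{equation*}
and \eqref{Eq:Decode} follows.

Otherwise, there are two indices $i<j$ in $S$, one of which is $i^*$, such that $b_i,b_j>0$ and $1/Q\le b_i/b_j\le Q$. This yields that $\alpha_k\le a_i^k/a_j^k\le\beta_k$ and, in particular, that $a_i^k\ge a_j^k$. By (P1),
\begin{equation*}
\theta_k(a^k)\ge\Lambda_k^ra_i^k\ge b_{i^*}\ge\max_{n\in S}a_n^k.
\end{equation*}
Hence, $a_n^{k+1}=\tau a_n^k$ for all $n\in S$. Now, \eqref{Eq:Decode} follows from the attenuated coordinates.

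\textbf{Conclusion.} Let $u'=u_{k+1}$ if $k<K$ and $u'=\tau^c\,\id$ if $k=K$. In both cases, using \eqref{Eq:Loss} in the second one, we have that
\begin{equation*}
|u'(t,v)-u'(t,v')|\le C\max_{i\in S}a_i^{k+1}.
\end{equation*}
Given two points $(t,v)$ and $(t',v')$, we pass through $(t,v')$. By \eqref{Eq:Decode} and the uniform Lipschitz continuity in $t$,
\begin{align*}
&|u'(t,v)-u'(t',v')|\\
&\quad\le C'\big(|t-t'|+|\M Du_k(t,v)-\M Du_k(t',v')|\big).
\end{align*}
The term $|t-t'|$ is controlled by the first $r$ coordinates of $\M Du_k$. Thus, $u'\preceq\M Du_k$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:Main}}\label{App:Main}
\begin{proof}
There is an $r$-simplex in $\Omega$ on which $f$ is injective. The lower bound thus follows from Theorem \ref{Thm:Lower}(i).

For the upper bound, we triangulate $f(\Omega)$ and take the barycentric subdivision. We color each barycenter with the dimension of its face, so that the vertices of any simplex have distinct colors in $\{0,\ldots,r\}$. Let $N$ bound the number of vertices of each color. We send the $v$th vertex of color $i$ to the vector $e_v$ in the $i$th factor of $(\R^N)^{r+1}$ and extend affinely. This embeds $f(\Omega)$ in $J_{r,N}$ with a linear left inverse. Hence, $f$ factors through $J_{r,N}$, and Propositions \ref{Prop:Relay} and \ref{Prop:Join} yield that
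\begin{equation}
\overline\rho(f)\le\xi^{-\frac{r(r+1)}{2K}}(r+1)(1+N\xi).
\end{equation}
We let $K\to\infty$ and then $\xi\to0$.
\end{proof}

\subsection{Proof of Lemma \ref{Lem:Rays}}\label{App:Rays}
\begin{proof}
\textbf{Definition of $\Psi$.} For $i\ne j$, let $\vartheta_{ij}\in(0,\pi]$ be the angle between $v_i$ and $v_j$, and let
\begin{align*}
\chi_{ij}&=-\log\sin\min(\vartheta_{ij},\pi/2)\ge0,\\
\delta_{ij}&=|v_i||v_j|e^{-\chi_{ij}}=|v_i|\min_{\alpha\ge0}|\alpha v_i-v_j|.
\end{align*}
The pair $ij$ is \emph{acute} if $\chi_{ij}>0$. In that case, $\delta_{ij}$ is the area of the parallelogram spanned by $v_i$ and $v_j$.

A \emph{cover} is a partition of $\{1,\ldots,q\}$ into ordered sequences, which we call paths. Singletons are allowed. Its \emph{links} are the pairs of consecutive indices. The \emph{closing pair} of a path with at least two indices consists of its two ends. If a cover has exactly two paths, then its \emph{bonus} is the least $\chi_{ij}$ among its closing pairs, of which there is at least one since $q\ge3$. Other covers have bonus zero. The \emph{value} of a cover is its bonus plus the sum of $\chi_{ij}$ over its links. We set
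\begin{equation}
\Psi(v)=2\sum_i\log|v_i|-\max_{\text{covers}}(\text{value}).
\end{equation}
This is a continuous function of the Gram matrix of $v$. It is a minimum of maxima of functions of the form
\begin{align}
\Psi_E&=2\sum_i\log|v_i|-\sum_{ij\in E}\chi_{ij}\nonumber\\
&=\sum_{ij\in E}\log\delta_{ij}+\sum_i(2-\deg_Ei)\log|v_i|,\label{Eq:PsiE}
\end{align}
where $E$ is a multigraph with degrees at most two.

\textbf{Property (a).} Under its hypothesis, no $|v_i|$ and no $\delta_{ij}$ increases. By \eqref{Eq:PsiE}, no $\Psi_E$ increases, and neither does $\Psi$.

\textbf{Reduction of (b).} Since $\Psi$ depends continuously on the Gram matrix, we may replace $\M A$ by $(\M A^T\M A+\epsilon\M I)^{1/2}$ and let $\epsilon\to0$ at the end. Both sides of (b) are homogeneous of degree $2q$ in $\M A$. We may thus assume that $\M A=e^{\M H}$, where $\M H$ is symmetric and its two largest eigenvalues are $\eta\ge0$ and $0$. Let $z$ be a unit eigenvector for $\eta$, so that $\M H\le\eta zz^T$.

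Along the curve $e^{t\M H}v$, $t\in[0,1]$, each $\Psi_E$ is continuously differentiable and $\Psi$ is Lipschitz. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Hence, for almost every $t$, we have that $\Psi'=\Psi_E'$ whenever $\Psi=\Psi_E$. It therefore suffices to find, at each $t$, some $E$ with $\Psi_E=\Psi$ and $\Psi_E'\le(q+1)\eta$.

Let $y_i$ be the unit vector in the direction of $e^{t\M H}v_i$ and $c_i=\langle y_i,z\rangle^2\le1$. Then, $(\log|v_i|)'=\langle\M Hy_i,y_i\rangle\le\eta c_i$. For an acute pair, $(\log\delta_{ij})'$ is the trace of $\M H$ on a plane, which is at most $\eta$. If $E$ consists of acute pairs, it is thus enough to show that
\begin{equation}\label{Eq:Goal}
|E|+\sum_i(2-\deg_Ei)\,c_i\le q+1.
\end{equation}
We shall use that
\begin{equation}\label{Eq:Obtuse}
\sum_{i\in I}c_i\le2\quad\text{if no pair in $I$ is acute.}
\end{equation}
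Indeed, let $y=\sum\langle y_i,z\rangle y_i$, where the sum runs over the $i\in I$ with $\langle y_i,z\rangle\ge0$. Over these indices, $|y|^2\le\sum c_i=\langle y,z\rangle\le|y|$, so that $\sum c_i\le1$. The same holds for the remaining indices.

\textbf{Choice of $E$.} Among the covers of maximal value, we take one with the fewest non-acute links. It has none. Indeed, if its bonus is zero, then such a link can be deleted without lowering the value. If its bonus is positive, then such a link can be replaced by the closing pair of its path. That pair is acute and contributes at least the bonus, so that again the value is not lowered. Let $\nu$ be the number of paths. There are $q-\nu$ links.

If $\nu=1$, let $E$ be the set of links. If $\nu=2$ and the bonus is positive, let $E$ consist of the links and of a closing pair that attains the bonus. In both cases, $|E|=q-1$ and $\sum_i(2-\deg_Ei)=2$, which gives \eqref{Eq:Goal}.

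In the remaining cases, $\nu\ge2$ and the bonus is zero. We let $E$ be the set of links. The sum in \eqref{Eq:Goal} is then the sum of $c_i$ over the first indices of the paths, plus the sum over their last indices. Two ends of different paths never form an acute pair, since joining them would increase the value. If $\nu\ge3$, then two applications of \eqref{Eq:Obtuse} bound the left-hand side of \eqref{Eq:Goal} by $q-\nu+4\le q+1$. If $\nu=2$, then one path has a non-acute closing pair. We apply \eqref{Eq:Obtuse} to this pair together with the first index of the other path, and we bound the last term by one. This gives $(q-2)+2+1=q+1$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:Lower}}\label{App:Lower}
\begin{proof}
After a subdivision, we may assume that $f$ is affine on the simplices of $Y$. In the three cases, let $w\in\R^n$ be, respectively,
\begin{equation*}
(1,\ldots,1),\qquad(1,\ldots,1),\qquad(w_+,1,\ldots,1,w_-),
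\end{equation*}
with $n=r$ in Case (i) and $n=r+1$ otherwise. We show below that every network $F$ of the form \eqref{Eq:Normal} that computes $f$ satisfies
\begin{equation}\label{Eq:Gain}
\sum_{l=1}^L\sum_{i=1}^nw_i\log s_i(\M A_l)\ge-C,
\end{equation}
where $C$ depends only on $f$ and $Y$.

This implies the theorem. By \eqref{Eq:w}, we have that $\sum_iw_i\log w_i=0$ in each case. With $\phi(y)=y-1-\log y\ge0$, the singular values of each layer therefore satisfy
\begin{align}
\sum_is_i^p={}&\sum_{i\le n}w_i+p\sum_{i\le n}w_i\log s_i\nonumber\\
&+\sum_{i\le n}w_i\,\phi(s_i^p/w_i)+\sum_{i>n}s_i^p.\label{Eq:Defect}
\end{align}
By summing over the layers and using Proposition \ref{Prop:Normal}, we find that the cost is at least $L\sum_iw_i-pC$.

\textbf{Case (i).} Let $\mathcal H^n$ be the $n$-dimensional Hausdorff measure. It is not increased by $1$-Lipschitz maps. By the area formula \cite{Federer}, a linear map multiplies the measure of an $n$-rectifiable set by at most $s_1\cdots s_n$. For any polyhedron $Z\subset\R^d$ of dimension at most $n$, we thus have that
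\begin{equation}\label{Eq:Volume}
\mathcal H^n(F(Z))\le\mathcal H^n(Z)\prod_{l=1}^L\prod_{i=1}^ns_i(\M A_l).
\end{equation}
The choice $Z=Y$ gives \eqref{Eq:Gain}.

\textbf{Case (ii).} The triangulated polyhedron $f(Y)$ carries a nonzero $r$-cycle modulo two. A generic linear map $\M P:\R^{d'}\to\R^{r+1}$ is injective on each of its $r$-simplices, and the images of two such simplices meet in dimension less than $r$. The winding number modulo two of the projected cycle then changes across a generic point of any of these images. It is therefore odd on some open ball $O$ that is disjoint from $\M Pf(Y)$.

Let $Z=\{ty:t\in[0,1],\,y\in Y\}$. If a point $o\in O$ were not in $\M PF(Z)$, then the maps $y\mapsto\M PF(ty)$ would contract the projected cycle in $\R^{r+1}\setminus\{o\}$. This is impossible. Hence, $O\subseteq\M PF(Z)$, so that $\mathcal H^{r+1}(F(Z))$ is bounded below by a positive constant that does not depend on $F$. We conclude with \eqref{Eq:Volume}.

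\textbf{Case (iii).} Let $x_0$ be in the relative interior of the shared face. Near $x_0$, the $q$ simplices coincide with half-spaces $x_0+P+\R_+v_i$, where $P$ is a subspace of dimension $r-1$ and $v$ is a $q$-star in $P^\perp$. We call the sets $P+\R_+v_i$ \emph{pages}.

We replace each activation in \eqref{Eq:Normal} by its directional derivative at the value that it receives from the input $x_0$. This derivative is a $1$-Lipschitz function with at most two linear pieces. By the chain rule for directional derivatives of Lipschitz maps, the new network computes the directional derivative of $F$ at $x_0$. On each page, it thus equals the linear part of $f$, and it is injective on the union of the pages.

The new network is piecewise-linear. We triangulate a bounded part of the union of the pages so that all of its partial compositions are affine on each simplex. We then pick a point in the relative interior of an $(r-1)$-simplex contained in $P$. Near this point, each partial composition is injective on the union of the pages and affine on each of them. Its linear parts map $P$ onto a subspace $P'$ of the same dimension, with some volume factor $V>0$ (we set $V=1$ if $r=1$). They map $v_1,\ldots,v_q$ to vectors whose projections on $P'^\perp$ form a $q$-star $v'$, by injectivity. We track the quantity
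\begin{equation}
\Phi=\log V+\frac{\gamma_q}{2q}\,\Psi(v').
\end{equation}
Its values at the input and at the output depend only on $f$ and $Y$.

A $1$-Lipschitz step does not increase $V$. Nor does it increase the distance $|\alpha v_i'-\beta v_j'|$ between the affine spaces $P'+\alpha v_i'$ and $P'+\beta v_j'$. By Lemma \ref{Lem:Rays}(a), it does not increase $\Phi$.

A linear step $\M A$ multiplies $V$ by some factor $\Delta$. It induces a linear map between the orthogonal complements, whose two largest singular values we denote by $\bar s_1$ and $\bar s_2$. By adjoining one or two of the corresponding singular vectors to $P'$, we see that
\begin{equation*}
\bar s_1\le s_1,\quad\Delta\bar s_1\le s_1\cdots s_r,\quad\Delta\bar s_1\bar s_2\le s_1\cdots s_{r+1},
\end{equation*}
where $s_i=s_i(\M A)$. We add the logarithms of these inequalities with the positive coefficients $w_+-1$, $1-w_-$, and $w_-$. This yields that
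\begin{equation*}
\log\Delta+w_+\log\bar s_1+w_-\log\bar s_2\le\sum_{i=1}^{r+1}w_i\log s_i.
\end{equation*}
By Lemma \ref{Lem:Rays}(b), the left-hand side bounds the increase of $\Phi$. Summation over the layers gives \eqref{Eq:Gain}.
\end{proof}

\subsection{Proof of Proposition \ref{Prop:Tree}}\label{App:Tree}
\begin{proof}
We root the tree and color its edges with $1,\ldots,q$ so that adjacent edges have different colors. We parametrize each edge by $[0,1]$, from its endpoint of even depth to its endpoint of odd depth. Given nonnegative integers $n_1,\ldots,n_q$ that differ by at most one, we give an edge of color $j$ and depth $m$ the length
\begin{equation}\label{Eq:Lengths}
\ell=\tau^{3m+n_j}.
\end{equation}
Each edge is then shorter than its parent by a factor of at least $\tau^{-2}$. Let $\operatorname{dist}_\ell$ be the resulting path metric. For bounded vectors $z_1,\ldots,z_q\in\R^2$, let $U[\ell,z]$ be the tame map that vanishes at the root and has velocity $\ell z_j$ along each edge of color $j$.

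Consider the path between two points $y$ and $y'$. Its two edges of least depth are adjacent. Let $i\ne j$ be their colors, and let $\alpha$ and $\beta$ be the lengths that the path covers in them. (If the path lies in a single edge, we take $\beta=0$ and any other color $j$.) Every further edge of the path descends from one of these two that is covered entirely. The rest of the path thus has length $O(\tau^2(\alpha+\beta))$. The two edges both point towards their common vertex or both point away from it. Hence,
\begin{align}
&U[\ell,z](y)-U[\ell,z](y')\nonumber\\
&\qquad=\pm(\alpha z_i-\beta z_j)+O\big(\tau^2(\alpha+\beta)\big).\label{Eq:Local}
\end{align}

We now fix a color $k$, which is to be spared. We set
\begin{equation*}
z_k=z_k'=(-1,0),\qquad z_j=(1,j),\quad z_j'=(\tau j,1)\quad(j\ne k),
\end{equation*}
together with $u=U[\ell,z]$ and $u'=U[\ell,z']$. Let $\ell'$ be obtained from $\ell$ by multiplying the lengths of all colors other than $k$ by $\tau$. We extend the notation $\preceq$ to metrics in the obvious way and claim that
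\begin{equation}\label{Eq:TwoStages}
u\preceq\operatorname{dist}_\ell,\qquad u'\preceq\M Du,\qquad\operatorname{dist}_{\ell'}\preceq\M Du',
\end{equation}
where $\M D=\operatorname{diag}(1,\tau)$.

The first relation is clear. For the second one, suppose that $i,j\ne k$. The vectors $\M D(\alpha z_i-\beta z_j)$ and $\alpha z_i'-\beta z_j'$ then differ by an exchange of coordinates. Their common norm is at least a constant times $\tau(\alpha+\beta)$, because $z_i$ and $z_j$ are linearly independent. If instead $k\in\{i,j\}$, then the first vector has norm at least $\alpha+\beta$ and the second one has norm $O(\alpha+\beta)$. In both cases, the error in \eqref{Eq:Local} is negligible and the relation follows.

For the third relation, note that $\M Dz_k'=(-1,0)$ and $\M Dz_j'=\tau(j,1)$. These vectors have distinct directions that do not depend on $\tau$. Let $\alpha'$ and $\beta'$ be the counterparts of $\alpha$ and $\beta$ for $\ell'$. Then, $|\M D(\alpha z_i'-\beta z_j')|$ is at least a constant times $\alpha'+\beta'\ge\tau(\alpha+\beta)$. The rest of the path is again negligible, which proves \eqref{Eq:TwoStages}.

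We start from $n_1=\cdots=n_q=0$ and spare the colors $1,\ldots,q$ in turn, for $n$ rounds. The lengths keep the form \eqref{Eq:Lengths}. Each round has $2q$ stages and multiplies every length by $\tau^{q-1}$. The path metric with unit lengths is equivalent to the Euclidean one. By \eqref{Eq:TwoStages}, we thus obtain a relay with
\begin{equation}
K=2qn,\qquad c=(q-1)n+3H,
\end{equation}
where $H$ is the largest depth of an edge. We let $n\to\infty$.
\end{proof}

\subsection{Proof of Theorems \ref{Thm:Exact} and \ref{Thm:Spectrum}}\label{App:Exact}
\begin{proof}[Proof of Theorem \ref{Thm:Exact}]
The lower bounds follow from Theorem \ref{Thm:Lower} with $Y=X$. The upper bound in (i) is that of Theorem \ref{Thm:Main}.

For (ii), we embed $T$ in a tree of the same maximal degree, by connecting its components at vertices of degree at most one. We extend the inverse of this embedding affinely over the new edges. We append the $r-1$ coordinates of the cube, unattenuated, to the relays of Proposition \ref{Prop:Tree}. This gives relays of type $(r,1)$. Since the appended coordinates suffer no loss, we do not amplify them. Instead, we run the construction of Appendix \ref{App:Relay} on the tree alone and copy these coordinates alongside it, at the cost $r-1$ per layer. With $\xi=\xi_q$, we obtain that
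\begin{equation}
\overline\rho(f)\le r-1+\xi_q^{-\frac{q-1}{2q}}(1+\xi_q)=r-1+\gamma_q.
\end{equation}

Only the first line of \eqref{Eq:Graphs} remains. Such a forest embeds in a segment, which has a relay of type $(1,0)$ and loss zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Spectrum}]
By Theorem \ref{Thm:Exact}, the networks cost $L\sum_iw_i+o(L)$. By \eqref{Eq:Gain}, the last two terms of \eqref{Eq:Defect}, summed over the layers, are then $o(L)$. For every $\epsilon>0$, there is a constant $C_\epsilon$ such that $|\log y|\le\epsilon+C_\epsilon\phi(y)$ for all $y>0$. The claim follows.
\end{proof}

\subsection{Proof of Proposition \ref{Prop:Margin}}\label{App:Margin}
\begin{proof}
The map $m_q^r$ is a retraction onto a product of $r$ trees, which contains the product of one of them with a cube of dimension $r-1$. The bounds on the cost thus follow from Theorems \ref{Thm:Main} and \ref{Thm:Lower}(iii). Trees are planar, so that $\RB(m_q^r)\le2r$.

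For the reverse inequality, we follow the classical route to non-embeddability \cite{Matousek}. Let $x_0=(\frac12,\frac12,\frac12,0,\ldots,0)$ and let $y=(y_1,y_2,y_3,0,\ldots,0)$ satisfy $y_1+y_2+y_3=0$ and $|y|\le\frac14$. Suppose that $m_q(x_0+y)=m_q(x_0-y)$. This common value is zero, because no index is both the strict maximizer and the strict minimizer of $(y_1,y_2,y_3)$. The maximum and the minimum of these three numbers are therefore both attained twice, which forces $y=0$.

Consequently, $m_q^r$ separates all antipodal pairs of a sphere of dimension $2r-1$ centered at $(x_0,\ldots,x_0)$. By the Borsuk--Ulam theorem, every continuous map from this sphere to $\R^{2r-1}$ identifies some antipodal pair. Hence, $m_q^r$ does not factor through $\R^{2r-1}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Wahba} G. Wahba, \emph{Spline Models for Observational Data}. SIAM, 1990.
\bibitem{Krogh} A. Krogh and J. A. Hertz, ``A simple weight decay can improve generalization,'' in \emph{Advances in Neural Information Processing Systems 4}, 1992.
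\bibitem{Savarese} P. Savarese, I. Evron, D. Soudry, and N. Srebro, ``How do infinite width bounded norm networks look in function space?'' in \emph{Proc. COLT}, 2019.
\bibitem{Ongie} G. Ongie, R. Willett, D. Soudry, and N. Srebro, ``A function space view of bounded norm infinite width ReLU nets: The multivariate case,'' in \emph{Proc. ICLR}, 2020.
\bibitem{Dai} Z. Dai, M. Karzand, and N. Srebro, ``Representation costs of linear neural networks: Analysis and design,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{Unser} M. Unser, ``A representer theorem for deep neural networks,'' \emph{J. Mach. Learn. Res.}, vol. 20, 2019.
\bibitem{Parhi} R. Parhi and R. D. Nowak, ``What kinds of functions do deep neural networks learn? Insights from variational spline theory,'' \emph{SIAM J. Math. Data Sci.}, vol. 4, 2022.
\bibitem{Aziznejad} S. Aziznejad, H. Gupta, J. Campos, and M. Unser, ``Deep neural networks with trainable activations and controlled Lipschitz constant,'' \emph{IEEE Trans. Signal Process.}, vol. 68, 2020, arXiv:2001.06263.
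\bibitem{Neumayer} S. Neumayer, A. Goujon, P. Bohra, and M. Unser, ``Approximation of Lipschitz functions using deep spline neural networks,'' \emph{SIAM J. Math. Data Sci.}, vol. 5, 2023.
\bibitem{Goujon} A. Goujon, ``Universality of certifiably 1-Lipschitz ReLU networks,'' arXiv:2611.37762, 2026.
\bibitem{Murari} D. Murari, T. Furuya, and C.-B. Sch\"onlieb, ``Universal approximation by 1-Lipschitz networks: The vector-valued case,'' arXiv:2612.03560, 2026.
\bibitem{Jacot1} A. Jacot, ``Implicit bias of large depth networks: A notion of rank for nonlinear functions,'' in \emph{Proc. ICLR}, 2023.
\bibitem{Jacot2} A. Jacot, ``Bottleneck structure in learned features: Low-dimension vs regularity tradeoff,'' in \emph{Proc. NeurIPS}, 2023.
\bibitem{Matousek} J. Matou\v{s}ek, \emph{Using the Borsuk--Ulam Theorem}. Springer, 2003.
\bibitem{McShane} E. J. McShane, ``Extension of range of functions,'' \emph{Bull. Amer. Math. Soc.}, vol. 40, 1934.
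\bibitem{Arora} R. Arora, A. Basu, P. Mianjy, and A. Mukherjee, ``Understanding deep neural networks with rectified linear units,'' in \emph{Proc. ICLR}, 2018.
\bibitem{Federer} H. Federer, \emph{Geometric Measure Theory}. Springer, 1969.
\end{thebibliography}

\end{document}
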